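# Separating the potential from the interaction in stationary McKean–Vlasov equations with localized unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a scalar McKean–Vlasov diffusion in stationary regime depends on the potential term $b$ and the interaction function $\phi$ only through $b+\phi\star\rho$, where $\rho$ is the invariant density. We ask how localized their unknown parts must be for one path on $[0,T]$ to separate them. Suppose that $\rho$ is comparable to a uniformly log-concave density. We prove that two models with invariant density $\rho$ coincide if their interaction functions differ by a function with all exponential moments and their potential terms differ by $O(\rho)$. This follows from a version of Hardy's uncertainty principle for convolution with $\rho$. We then take $\phi$ localized and $b$ equal to a known odd confining polynomial plus a localized function. On Sobolev classes in which this function is bounded by a power $\mu>1$ of $\rho$, we find the minimax rates for $b$ and for $\phi$, which are two different powers of $\log T$. When the polynomial is linear and the Hermite coefficients of the unknowns decrease like $r^j$, the pair is identifiable if and only if $r\le r_*$, for an explicit $r_*$. Polynomial rates are attainable if and only if $r<r_*$.

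**Mathematics Subject Classification.** 62G05, 62M05, 60J60, 42A38.

**Keywords and phrases:** Hardy's uncertainty principle, Hermite basis, identifiability, McKean–Vlasov stochastic differential equation, minimax rates, moment method.

## 1. Introduction

McKean–Vlasov equations describe a typical particle of a large system, subject to an external force and to the mean force exerted by the other particles [1, 2]. We consider the scalar equation

$$dX(t)=-[b(X(t))+\phi\star\mu_t(X(t))]\,dt+\sigma\,dW(t),\tag{1.1}$$

where $\mu_t$ is the law of $X(t)$, $\phi$ is odd and $\sigma>0$ is known. The process is stationary, with marginal density $\rho$, and is observed on $[0,T]$.

At equilibrium, recovering $\phi$ is a deconvolution problem. It has been studied when $b$ is known up to finitely many parameters. Belomestny, Pilipauskaitė and Podolskij [3] take $b=0$ and obtain logarithmic rates in a semiparametric model. Amorino *et al.* [4] take $b$ known up to a linear term, and obtain polynomial rates under an integrability condition on the ratio of the Fourier transforms of $\phi$ and $\rho$. Both papers use many particles observed at one late time. Pavliotis and Zanoni [5] use a single path, with $b$ known. For parametric inference from one path, see [6, 7].

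When both functions are unknown, there is an obstruction. For any odd $v$, the substitution

$$(b,\phi)\longmapsto(b-v\star\rho,\ \phi+v)\tag{1.2}$$

leaves the law of the stationary process unchanged. This is pointed out in [5, Prop. 3.4], and parametric instances are analysed in [8]. Additional independent paths do not remove the obstruction.

Comte, Genon-Catalot and Larédo [9] estimate both functions by a moment method on Hermite sieves. They measure the error with the semi-norm

$$\|(u,v)\|_V^2=\int(u+v\star\rho)^2\rho,\tag{1.3}$$

and show that it is a norm on each pair of finite-dimensional Hermite spaces [9, Prop. 3.1]. By (1.2), it is not a norm on $\mathbb L^2\times\mathbb L^2$. This raises the question studied here. *Where, between the finite sieves and $\mathbb L^2$, is identifiability lost? Before that point, does (1.3) control the errors on $b$ and $\phi$ separately?*

Section 2 contains the assumptions. In Section 3, we extend Hardy's theorem to convolution with a density comparable to a uniformly log-concave one. For such a $\rho$, no nontrivial substitution (1.2) has both $v$ with all exponential moments and $v\star\rho=O(\rho)$. Examples show that neither condition can be much relaxed.

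In Section 4, $\phi$ is localized and $b=b_0+u$, where $b_0$ is a known odd confining polynomial of degree $q-1$ and $u$ is localized. We prove a stability inequality for (1.3) and apply it to a constrained, one-path version of the moment method, on two families of classes.

- Let $u$ and $\phi$ have integer Sobolev regularities $\alpha,s\ge2$. Suppose that $|\phi|\lesssim\rho^\nu$ and $|u|\lesssim\rho^\mu$, with $\nu>0$. The pair is identifiable exactly when $\mu\ge1$. For $\mu>1$, the minimax squared $\mathbb L^2$-risks are of order $(\log T)^{-2s(q-1)/q}$ for $\phi$ and $(\log T)^{-2(s+\alpha+1)(q-1)/q}$ for $b$.
- Let $b_0(x)=\kappa x$ and $\tau=\sigma^2/(2\kappa)$, and suppose that the Hermite coefficients of $u$ and $\phi$ decrease like $r^j$. The pair is identifiable exactly when $4r^2/(1-r^4)\le\tau$. It can be estimated at a polynomial rate exactly when this inequality is strict.

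To our knowledge, these are the first consistency results for $b$ and $\phi$ separately in the stationary model when both are nonparametric. No condition is imposed on the zeros or on the decay of the Fourier transform of $\rho$. Section 5 lists remaining questions, and the proofs are in Section 6.

Our arguments build on the complex-analytic proofs of the uncertainty principles of Hardy [10] and Morgan [11]. The closest results we know on convolutions are the extensions of Titchmarsh's theorem by Domar [12] and Ostrovskii [13], which concern supports rather than domination. Hardy's theorem is related to Hermite coefficients in [14], and it appears as a limitation on admissible assumptions in a fractional particle model in [15]. The growth of entire functions is used to identify a deconvolution model with unknown noise in [16]. Oscillating alternatives are the classical route to logarithmic lower bounds in deconvolution [17].

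## 2. Assumptions and preliminaries

Set $\beta=2/\sigma^2$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(dx)$, $\|\cdot\|_\rho$ for that of $\mathbb L^2(\rho)$, and

$$v^*(\xi)=\int e^{i\xi x}v(x)dx,\qquad \mathcal Lv(z)=\int e^{zx}v(x)dx.$$

The centered Gaussian density with variance $a>0$ is $\gamma_a$, and $\gamma_0=\delta_0$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend neither on $T$ nor on the element of the class under study.

A *stationary model* is a triple $(b,\phi,\rho)$ satisfying the following assumption.

- **[A1]** The functions $b,\phi$ are $C^1$, $\phi$ is odd, and $b,b',\phi,\phi'$ have polynomial growth. The density $\rho$ is positive, has moments of all orders, and solves $\rho'=-\beta f\rho$ with $f=b+\phi\star\rho$.

The observed process is the stationary solution of $dX=-f(X)dt+\sigma dW$, which solves (1.1) with $\mu_t=\rho$. Its law determines $\rho$ and is determined by $\rho$. We do not need uniqueness of the equilibrium. Our second assumption is:

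- **[A2]** There exist $\tau_1>0$ and a function $U$ such that $U(x)-x^2/(2\tau_1)$ is convex and $U+\log\rho$ is bounded.

We call a model *convex* if $b'\ge K\ge0$, $\phi'\ge\lambda$ and $K+\lambda>0$. This is the setting of [9]. It implies [A2], since $-(\log\rho)''\ge\beta(K+\lambda)$.

We use three classical facts.

**Poincaré inequality** [18, Chaps. 4–5]. For $U$ as in [A2], the density proportional to $e^{-U}$ satisfies a Poincaré inequality with constant $\tau_1$. In particular, its variance is at most $\tau_1$. Poincaré inequalities are stable under bounded perturbations of the log-density.

**Hardy's theorem** [10, 19]. Let $F$ be entire and $D>0$. If $|F(\zeta)|\le Ce^{D|\zeta|^2}$ on $\mathbb C$ and $|F(\xi)|\le Ce^{-D\xi^2}$ on $\mathbb R$, then $F$ is a multiple of $e^{-D\zeta^2}$.

**Hermite functions** [19]. The orthonormal Hermite functions $h_j$ satisfy $\|h_j\|_\infty\le1$, $h_j^*=\sqrt{2\pi}\,i^jh_j$, $-h_j''+x^2h_j=(2j+1)h_j$ and $\sqrt2\,h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}$. For complex $|z|<1$, Mehler's formula reads

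$$\sum_{j\ge0}z^jh_j(x)h_j(y)=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{1-z}{1+z}\frac{(x+y)^2}4-\frac{1+z}{1-z}\frac{(x-y)^2}4\Big).\tag{2.1}$$

**Remark 2.1.** Let $\mathbf V_{m,p}$ be the Gram matrix of (1.3) on $\mathrm{span}(h_0,\dots,h_{m-1})\times\mathrm{span}(h_1,h_3,\dots,h_{2p-1})$. The risk bound of [9] assumes that its eigenvalues are bounded below uniformly in $(m,p)$. We cannot use this assumption. Indeed, let $u_m$ be the projection of $-h_1\star\rho$ on the first space. For bounded $\rho$, we have $\|(u_m,h_1)\|_V\to0$, so the smallest eigenvalue tends to $0$. Corollary 4.6 gives a lower bound on it.

## 3. Identifiability of the potential and the interaction functions

### 3.1. Hardy's theorem for convolutions

**Theorem 3.1.** *Let $\rho$ be a density satisfying* [A2] *and let $a\ge0$. Let $v$ satisfy $\int|v(x)|e^{t|x|}dx<\infty$ for all $t>0$. Suppose that, on $\mathbb R$,*

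$$|v^*(\xi)|\le Ce^{-a\xi^2/2},\qquad |v\star\rho|\le C\,\gamma_a\star\rho.$$

*Then $v$ is a multiple of $\gamma_a$ if $a>0$, and $v=0$ if $a=0$. In particular, $v=0$ if $v$ is odd.*

For Gaussian $\rho$, this is Hardy's theorem applied to $v\star\rho$. That argument fails in general, because $\rho^*$ may decay only polynomially. For $a=0$, the condition on $v^*$ is automatic, and we obtain the following consequence.

**Corollary 3.2.** *Let $(b,\phi,\rho)$ and $(\tilde b,\tilde\phi,\rho)$ be stationary models, with $\rho$ satisfying* [A2]. *If $\int|\tilde\phi-\phi|e^{t|x|}dx<\infty$ for all $t$, and $|\tilde b-b|\le C\rho$, then $(\tilde b,\tilde\phi)=(b,\phi)$.*

Indeed, the two models have the same $f$, so $(\tilde\phi-\phi)\star\rho=b-\tilde b$.

### 3.2. Optimality of the conditions

**Proposition 3.3.** (i) *Let $(b,\phi,\rho)$ be convex with $K>0$, and let $\varepsilon>0$. There is a different convex model $(\tilde b,\tilde\phi,\rho)$ such that $\tilde\phi-\phi\in C_c^\infty$ and $|\tilde b-b|(x)\le\sup_{|y|\le\varepsilon}\rho(x+y)$.*

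(ii) *For every $L>0$, there are two different convex models with the same $\rho$ such that $\tilde b-b\in C_c^\infty$ and $|\tilde\phi-\phi|(x)\le e^{-L|x|}$.*

## 4. Estimation of the potential and the interaction functions

### 4.1. The classes

Fix an odd polynomial $b_0$ of degree $q-1$ with positive leading coefficient, so that $q\ge2$ is even. Set

$$q'=\frac q{q-1},\qquad \rho_0(x)\propto\exp\Big(-\beta\int_0^xb_0\Big).$$

Given a class $\mathcal C$ of pairs $(u,v)$ with $v$ odd, let $\Theta(\mathcal C)$ be the set of stationary models $(b_0+u,v,\rho)$ with $(u,v)\in\mathcal C$. We call $\mathcal C$ *identifiable* if $\rho$ determines $(u,v)$ within $\Theta(\mathcal C)$. The minimax risks are

$$\mathcal R_T^b(\mathcal C)=\inf_{\tilde b}\sup_{\Theta(\mathcal C)}\mathbb E\|\tilde b-b\|^2,\qquad\mathcal R_T^\phi(\mathcal C)=\inf_{\tilde\phi}\sup_{\Theta(\mathcal C)}\mathbb E\|\tilde\phi-\phi\|^2,$$

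where the infima are over all estimators based on $(X(t),t\le T)$.

*Sobolev classes.* For integers $\alpha,s\ge2$ and $\mu,\nu,R>0$, let

$$\mathcal S=\{(u,v):\ v\text{ odd},\ \|u\|_{H^\alpha}\le R,\ \|v\|_{H^s}\le R,\ |u|\le R\rho_0^\mu,\ |v|\le R\rho_0^\nu\}.$$

*Hermite classes.* Here $b_0(x)=\kappa x$, so that $\rho_0=\gamma_\tau$ with $\tau=\sigma^2/(2\kappa)$. For $0<r<1$ and $R>0$, let

$$\mathcal H(r,R)=\Big\{(u,v):\ v\text{ odd},\ \sum_{j\ge0}r^{-2j}\big(\langle u,h_j\rangle^2+\langle v,h_j\rangle^2\big)\le R^2\Big\},\qquad a(r)=\frac{1-r^2}{1+r^2}.$$

**Lemma 4.1.** *Each of these classes is bounded in $H^2\times H^2$ and satisfies $|u(x)|+|v(x)|\lesssim e^{-k|x|^q}$ for some $k>0$. On $\mathcal H(r,R)$,*

$$|u(x)|+|v(x)|+|v^*(x)|\lesssim e^{-a(r)x^2/2}.\tag{4.1}$$

*All the corresponding models satisfy $\rho\asymp\rho_0$ and* [A2], *with uniform constants.*

### 4.2. Definition of the estimators

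Let $\widehat\rho_T=T^{-1}\int_0^T\delta_{X(t)}dt$, and define

$$\Gamma_T(u,v)=\frac1T\int_0^T\big(G_T^2+2b_0G_T-\sigma^2G_T'\big)(X(t))\,dt,\qquad G_T=u+v\star\widehat\rho_T.$$

This is a score matching contrast [20]. Without the term in $b_0$, its normal equations on a Hermite sieve are the moment equations of [9], with the four paths taken equal. For $\mathcal C=\mathcal S$ or $\mathcal H(r,R)$, choose $(\widehat u,\widehat v)\in\mathcal C$ such that

$$\Gamma_T(\widehat u,\widehat v)\le\inf_{\mathcal C}\Gamma_T+1/T,\qquad\text{and set}\qquad\widehat b=b_0+\widehat u,\quad\widehat\phi=\widehat v.\tag{4.2}$$

Both the contrast and the constraint are convex. For measurability, take the first suitable term of a fixed sequence that is dense in $\mathcal C$ for the $H^2\times H^2$ norm.

**Proposition 4.2.** *Let $(b_0+u,v,\rho)\in\Theta(\mathcal C)$ and $\varepsilon_T=\|(\widehat u-u,\widehat v-v)\|_V$. There is a random variable $D_T\ge0$ with $\mathbb ED_T^2\lesssim1/T$ such that*

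$$\varepsilon_T^2\lesssim D_T\,\|(\widehat u-u,\widehat v-v)\|_{H^2}+1/T.$$

*In particular, $\mathbb E\varepsilon_T^2\lesssim T^{-1/2}$ for $T\ge1$.*

### 4.3. Stability of the semi-norm

The next result converts a small error in the semi-norm into information on each component.

**Theorem 4.3.** *Let $C_0,k,\Delta>0$ and $a\ge0$, with $a=0$ unless $q=2$. Let $\rho$ be a density with $C_0^{-1}\rho_0\le\rho\le C_0\rho_0$. Suppose that, for all real $x,\xi,t$,*

$$|u(x)|+|v(x)|\le C_0e^{-k|x|^q},\qquad|v^*(\xi)|\le C_0e^{-a\xi^2/2},\tag{4.3}$$

$$\int|u(x)|e^{tx}dx\le C_0\,\mathcal L\rho_0(t)\,e^{at^2/2-\Delta|t|^{q'}}.\tag{4.4}$$

*There are $c,C>0$, depending only on $(b_0,\sigma,C_0,k,\Delta,a)$, with the following property. If $0<\varepsilon<1$ and $\|(u,v)\|_V\le\varepsilon$, then*

$$\|u+v\star\rho\|\le C\varepsilon^c\qquad\text{and}\qquad|v^*(\xi)|\le C\varepsilon^c\quad\text{for }|\xi|\le c\,(\log(1/\varepsilon))^{1/q'}.$$

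### 4.4. Risk on Sobolev classes

**Theorem 4.4.** (i) *The class $\mathcal S$ is identifiable if and only if $\mu\ge1$.*

(ii) *If $\mu>1$, then, as $T\to\infty$,*

$$\mathcal R_T^\phi(\mathcal S)\asymp(\log T)^{-2s/q'},\qquad\mathcal R_T^b(\mathcal S)\asymp(\log T)^{-2(s+\alpha+1)/q'}.$$

*The estimator* (4.2) *attains both rates.*

For a harmonic $b_0$, the rates are $(\log T)^{-s}$ and $(\log T)^{-(s+\alpha+1)}$. The lower bound for $\phi$ persists when $u=0$ is known, so ignorance of $u$ costs nothing in that rate. The situation for $b$ is different. The sum $b+\phi\star\rho$ is estimated at a polynomial rate, yet the rate for $b$ is logarithmic and depends on the regularity of both functions.

### 4.5. Risk on Hermite classes

Define $r_*\in(0,1)$ by $4r_*^2/(1-r_*^4)=\tau$, that is,

$$r_*^2=\frac{\sqrt{4+\tau^2}-2}{\tau}.$$

**Theorem 4.5.** (i) *The class $\mathcal H(r,R)$ is identifiable if and only if $r\le r_*$.*

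(ii) *If $r<r_*$, there is $\theta_-(r)>0$ such that the estimator* (4.2) *satisfies*

$$\sup_{\Theta(\mathcal H(r,R))}\mathbb E\big(\|\widehat b-b\|^2+\|\widehat\phi-\phi\|^2\big)\lesssim T^{-\theta_-(r)}.$$

*For small $r$, one can take $\theta_-(r)=1-C/\log(1/r)$, with $C=C(\kappa,\sigma,R)$.*

(iii) *If $r\le r_*$, both minimax risks are $\gtrsim T^{-\theta}$ as $T\to\infty$, for every $\theta>\theta_+(r)$, where*

$$\theta_+(r)=1-\frac1{2\log(1/r)}\log\frac{a(r)+\tau+1}{a(r)+\tau-1}.$$

*In particular $\theta_+(r_*)=0$, and no polynomial rate is attainable at the threshold.*

Thus the best exponent tends to $0$ as $r\uparrow r_*$. As $r\downarrow0$, its distance to the parametric exponent $1$ is of exact order $1/\log(1/r)$. The proof also makes [9, Prop. 3.1] quantitative.

**Corollary 4.6.** *Let $\rho$ be a density such that $\rho/\gamma_\tau$ is bounded above and below by positive constants. Then the smallest eigenvalue of $\mathbf V_{m,p}$ is at least $ce^{-C(m+p)}$, for some $c,C>0$ independent of $(m,p)$.*

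## 5. Concluding remarks

On the identifiable classes above, the tails of the two functions are enough to remove the obstruction (1.2), and one path suffices. Conversely, our lower bounds hold for any fixed number of independent paths. When $\inf b_0'>0$, they can be obtained with convex models only. Knowledge of $b_0$ is not needed for identifiability, since $b_0$ is the polynomial asymptote of $f$, but our estimator uses it.

Several questions remain. The exponents $\theta_-$ and $\theta_+$ are not shown to coincide, and we do not know the exact rates at $\mu=1$ or $r=r_*$. Corollary 3.2 allows interaction functions of polynomial growth, whereas Section 4 treats only localized ones. Finally, the estimator (4.2) depends on the class, and adaptation is not addressed.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

Let $M=\mathcal L\rho$, and let $\Lambda$ be the log-Laplace transform of the density proportional to $e^{-U}$. By [A2], $M\asymp e^\Lambda$ on $\mathbb R$. Moreover, $\Lambda''(t)$ is the variance of the density proportional to $e^{tx-U(x)}$, so $\Lambda''\le\tau_1$. Hence

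$$M(t+y)\le C_1M(t)\,e^{y\Lambda'(t)+\tau_1y^2/2},\qquad t,y\in\mathbb R.\tag{6.1}$$

The function $\Psi(z)=\mathcal Lv(z)e^{-az^2/2}$ is entire. Since $\mathcal Lv\cdot M=\mathcal L(v\star\rho)$, the domination assumption gives

$$|\Psi(z)M(z)|\le Ce^{a(\operatorname{Im}z)^2/2}M(\operatorname{Re}z).\tag{6.2}$$

For real $t$, set $G_t(\zeta)=M(t+\zeta)e^{-\zeta\Lambda'(t)}/M(t)$. This function is entire and $G_t(0)=1$. By (6.1) and (6.2), uniformly in $t$,

$$|G_t(\zeta)|\le C_1e^{\tau_1|\zeta|^2/2},\qquad|\Psi(t+\zeta)G_t(\zeta)|\le CC_1e^{(a+\tau_1)|\zeta|^2/2}.$$

Write $\langle\cdot\rangle_A$ for the mean over the circle $|\zeta|=A$. Jensen's formula gives $\langle\log^-|G_t|\rangle_A\le\langle\log^+|G_t|\rangle_A$. Therefore

$$\langle\log^+|\Psi(t+\cdot)|\rangle_A\le\langle\log^+|\Psi(t+\cdot)G_t|\rangle_A+\langle\log^+|G_t|\rangle_A\le C_2(1+A^2).$$

The function $\log^+|\Psi|$ is subharmonic, and the Poisson kernel is at most $3$ at half the radius. Taking $A=2|y|$, we find $C_3,D>0$ such that

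$$|\Psi(t+iy)|\le C_3e^{Dy^2}\qquad\text{for all }t,y\in\mathbb R.$$

We also have $|\Psi(iy)|=|v^*(y)|e^{ay^2/2}\le C$. Thus $F(\zeta)=\Psi(i\zeta)e^{-D\zeta^2}$ satisfies $|F(\zeta)|\le C_3e^{D(\operatorname{Im}\zeta)^2}$ on $\mathbb C$, and $|F(\xi)|\le Ce^{-D\xi^2}$ on $\mathbb R$. By Hardy's theorem, $\Psi$ is a constant $c$, so $v^*(\xi)=ce^{-a\xi^2/2}$. If $a=0$, the Riemann–Lebesgue lemma gives $c=0$. □

### 6.2. Proof of Proposition 3.3

(i) Apply (1.2) with a nonzero odd $v\in C_c^\infty(-\varepsilon,\varepsilon)$ such that $\|v\|_1\le1$ and $\|v'\|_\infty<\min(K,(K+\lambda)/2)$.

(ii) Take $\rho\propto\exp(-x^2-|x|^3)$, $\phi=0$ and $b(x)=\beta^{-1}(2x+3x|x|)$. This model is convex. The density is $C^2$, it is smooth on each closed half-line, and $\rho'''$ has a jump $J\ne0$ at the origin. Integrating by parts on each half-line gives

$$\zeta^4\rho^*(\zeta)=J+O(1/|\zeta|)\qquad\text{in the strip }|\operatorname{Im}\zeta|\le L+1.$$

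So $\rho^*$ has finitely many zeros in this strip. Since $\rho^*$ is even, real on $\mathbb R$ and nonzero at $0$, they are the zeros, with multiplicities, of an even real polynomial $P$.

Choose a nonzero odd $w\in C_c^\infty$, and define $u\in C_c^\infty$ by $u^*=Pw^*$. The function $-u^*/\rho^*$ is holomorphic in the strip and decreases there faster than any power. It is thus the Fourier transform of a smooth, real, odd function $v\neq0$. Shifting the inversion contour gives $|v|+|v'|\lesssim e^{-L|x|}$. As $u+v\star\rho=0$, the model $(b+\delta u,\delta v,\rho)$ has the required properties for small $\delta>0$. □

### 6.3. Proof of Lemma 4.1

The first assertion is clear for $\mathcal S$. For the Hermite classes, we use

$$\|u\|_{H^2}^2\lesssim\sum_j(j+1)^2\langle u,h_j\rangle^2.\tag{6.3}$$

Formula (2.1) gives $\sum_jr^{2j}h_j(x)^2=(\pi(1-r^4))^{-1/2}e^{-a(r)x^2}$. The Cauchy–Schwarz inequality and $h_j^*=\sqrt{2\pi}\,i^jh_j$ then give (4.1).

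Next, $(\log(\rho/\rho_0))'=-\beta(u+v\star\rho)$ has $\mathbb L^1$-norm at most $\beta(\|u\|_1+\|v\|_1)\lesssim1$. Both functions are probability densities, so $\rho\asymp\rho_0$.

To obtain $U$ in [A2], replace $-\log\rho_0$ on a large symmetric interval by the even parabola with the same values and slopes at the endpoints. □

### 6.4. Proof of Proposition 4.2

Denote the true pair by $(u_\circ,v_\circ)$. For $(u,v)\in H^2\times H^2$, put $G=u+v\star\rho$, and define $G_\circ$ likewise. Let

$$\Gamma(u,v)=\int(G^2+2b_0G-\sigma^2G')\rho.$$

Integration by parts gives $\sigma^2\int G'\rho=2\int G(b_0+G_\circ)\rho$. Hence

$$\Gamma(u,v)-\Gamma(u_\circ,v_\circ)=\|(u-u_\circ,v-v_\circ)\|_V^2.\tag{6.4}$$

Let $E_T(x)=(\widehat\rho_T-\rho)((-\infty,x])$ and $D_T^2=\int(1+x^2)^qE_T(x)^2dx$. By Lemma 4.1, the diffusion has a spectral gap which is bounded below uniformly over the class. Therefore

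$$\mathbb EE_T(x)^2\lesssim T^{-1}\int_{|y|\ge|x|}\rho(y)dy,\qquad\text{and so}\qquad\mathbb ED_T^2\lesssim1/T.$$

Let $(u,v)$ be in the unit ball of $H^2\times H^2$. Then $G_T$ and $G$ are bounded in $H^2$. The function $h=G_T^2+2b_0G_T-\sigma^2G_T'$ satisfies $\|h'(1+x^2)^{-q/2}\|\lesssim1$, so

$$\Big|\int h\,d(\widehat\rho_T-\rho)\Big|=\Big|\int h'E_T\Big|\lesssim D_T.$$

Furthermore, $G_T-G=v'\star E_T$ and $G_T'-G'=v''\star E_T$ are uniformly bounded by $D_T$. It follows that $|\Gamma_T-\Gamma|\lesssim D_T$ on the unit ball.

Now $\Gamma_T-\Gamma$ is the sum of a linear form and a quadratic form. By polarization, it is Lipschitz on the bounded set $\mathcal C$, with a constant $\lesssim D_T$. Combining this with (4.2) and (6.4) gives the result. □

### 6.5. Two useful lemmas

**Lemma 6.1.** *For $D,\Delta>0$, there is $c_0>0$ with the following property. Let $w$ be subharmonic near the closed unit disc, with $w\le D$ on the disc. Suppose that $w(x)\le0$ and $w(iy)\le-\Delta y^2$ for $x,y\in[-1,1]$. Then $w(z)\le-c_0$ for $|z|\le c_0$.*

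*Proof.* On the quarter disc $z=te^{i\theta}$, $0<t<1$, $0<\theta<\pi/2$, consider the bounded harmonic functions

$$H_1=\operatorname{Im}(z^2\log z)=t^2(\sin2\theta\,\log t+\theta\cos2\theta),$$

$$H_2=\frac2\pi\arg\frac{1+z^2}{1-z^2}=\frac2\pi\arctan\frac{2t^2\sin2\theta}{1-t^4}.$$

The function $H=(2\Delta/\pi)H_1+(D+\Delta)H_2$ equals $0$ on the real radius and $-\Delta y^2$ on the imaginary radius. It is at least $D$ on the open arc. The maximum principle, with the two exceptional boundary points $1$ and $i$, gives $w\le H$.

We have $\theta\cos2\theta\le\frac12\sin2\theta$, and $H_2\le2t^2\sin2\theta$ for $t\le1/2$. For such $t$,

$$w(te^{i\theta})\le t^2\sin2\theta\,\Big[\frac{2\Delta}\pi\Big(\log t+\frac12\Big)+2(D+\Delta)\Big].$$

Choose $t_0\le1/2$ for which the bracket is at most $-1$. The assumptions are invariant under reflection in both axes, so $w(t_0e^{i\theta})\le-t_0^2|\sin2\theta|$ for all $\theta$. The Poisson kernel of the disc of radius $t_0$ is at least $1/3$ on $|z|\le t_0/2$. Hence $w\le-2t_0^2/(3\pi)$ there, and $c_0=t_0^2/5$ is suitable. □

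**Lemma 6.2.** *Let $\mathcal C$ be one of the classes of Section 4.1, and let $(b_0+u_0,0,\rho)\in\Theta(\mathcal C)$. Let $(u_1,v_1)\in\mathcal C$ satisfy $\|v_1\|_1\le1/(4\beta)$. Suppose that $g=u_1-u_0+v_1\star\rho$ satisfies $\|g\|_1+\|g\|_\infty\lesssim T^{-1/2}$, with $T\ge1$. Then*

$$\mathcal R_T^b(\mathcal C)\gtrsim\|u_1-u_0\|^2,\qquad\mathcal R_T^\phi(\mathcal C)\gtrsim\|v_1\|^2.$$

*Proof.* Consider two densities proportional to $e^{-A_0}$ and $e^{-A_1}$. Their $\mathbb L^1$-distance and the supremum of their absolute log-ratio are both at most $2\|A_1-A_0\|_\infty$. This is seen by differentiating along the segment from $A_0$ to $A_1$.

For a density $\chi$, let $\mathcal T\chi$ be the density proportional to $\exp(-\beta\int_0^x(b_0+u_1+v_1\star\chi))$. By the preceding bound, $\mathcal T$ is a contraction for the $\mathbb L^1$-distance, with ratio at most $2\beta\|v_1\|_1\le1/2$. Also, $\|\mathcal T\rho-\rho\|_1\le2\beta\|g\|_1$. Its fixed point $\rho_1$ defines a model $(b_0+u_1,v_1,\rho_1)\in\Theta(\mathcal C)$, and $\|\rho_1-\rho\|_1\le4\beta\|g\|_1$.

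The two drifts differ by $g+v_1\star(\rho_1-\rho)$, whose $\mathbb L^1$ and $\mathbb L^\infty$ norms are $\lesssim T^{-1/2}$. In particular $|\log(\rho_1/\rho)|\lesssim T^{-1/2}$. By Girsanov's theorem, the Kullback–Leibler divergence between the two path laws on $[0,T]$ is bounded uniformly in $T$. Le Cam's two-point bound [21, Thm. 2.2] concludes the proof. □

### 6.6. Proof of Theorem 4.3

Let $g=u+v\star\rho$. We have $e^{-C|x|^q}\lesssim\rho(x)\lesssim e^{-c|x|^q}$ and $|x-y|^q+|y|^q\ge2^{1-q}|x|^q$. With (4.3), this gives $|g(x)|\lesssim e^{-k_1|x|^q}$ for some $k_1>0$. For a small enough $\vartheta\in(0,1)$,

$$|g|=(g^2\rho)^{\vartheta/2}\,|g|^{1-\vartheta}\rho^{-\vartheta/2}\lesssim(g^2\rho)^{\vartheta/2}e^{-k_1|x|^q/2}.$$

Hölder's inequality and the bound $|tx|\le k_1|x|^q/4+D|t|^{q'}$ yield

$$\int|g(x)|e^{tx}dx\lesssim\varepsilon^\vartheta e^{D|t|^{q'}},\qquad t\in\mathbb R.\tag{6.5}$$

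Taking $t=0$ gives $\|g\|^2\le\|g\|_\infty\|g\|_1\lesssim\varepsilon^\vartheta$. This is the first assertion.

Let $\Psi(z)=\mathcal Lv(z)e^{-az^2/2}$. Recall that $q'=2$ if $a>0$. After enlarging $D$, (4.3) gives

$$|\Psi(z)|\le C_1e^{D|z|^{q'}}\quad(z\in\mathbb C),\qquad|\Psi(iy)|\le C_1\quad(y\in\mathbb R).$$

On the real axis, $\mathcal Lv=(\mathcal Lg-\mathcal Lu)/\mathcal L\rho$. Since $\rho_0$ is even, $\mathcal L\rho\ge\mathcal L\rho_0/C_0\ge1/C_0$ there. So (4.4) and (6.5) give

$$|\Psi(t)|\lesssim\varepsilon^\vartheta e^{D|t|^{q'}}+e^{-\Delta|t|^{q'}}.$$

Define $A>0$ by $A^{q'}=\vartheta\log(1/\varepsilon)/(D+\Delta)$. After enlarging $C_1$, we obtain $|\Psi(t)|\le C_1e^{-\Delta|t|^{q'}}$ for $|t|\le A$.

As $q'\le2$, the function $w(z)=A^{-q'}\log|\Psi(iAz)/C_1|$ satisfies the assumptions of Lemma 6.1, unless $v=0$. Therefore, for $|\xi|\le c_0A$,

$$|v^*(\xi)|\le|\Psi(i\xi)|\le C_1e^{-c_0A^{q'}}=C_1\varepsilon^{c_0\vartheta/(D+\Delta)}.\qquad\square$$

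### 6.7. Proof of Theorem 4.4

**Identifiability.** If $\mu\ge1$, apply Corollary 3.2 and Lemma 4.1. If $\mu<1$, then $\sup_{|y|\le1}\rho_0(x+y)\lesssim\rho_0(x)^\mu$. For a small nonzero odd $v\in C_c^\infty(-1,1)$, the pairs $(0,0)$ and $(-v\star\rho_0,v)$ both belong to $\mathcal S$. Both admit the invariant density $\rho_0$.

**Decay of $\rho^*$.** Let $(b_0+u,v,\rho)\in\Theta(\mathcal S)$. We show by induction that $|\rho^{(j)}|\lesssim(1+|x|)^{j(q-1)}\rho$ for $j\le\alpha$. Suppose that this holds for $j\le\ell$. Then $(v\star\rho)^{(j)}=v\star\rho^{(j)}$ is bounded for $j\le\ell$. The derivatives $u^{(j)}$ are bounded for $j<\alpha$, and

$$\rho^{(\ell+1)}=-\beta\sum_{j\le\ell}\binom\ell jf^{(j)}\rho^{(\ell-j)}.$$

This proves the induction step for $\ell<\alpha$. For $\ell=\alpha$, the same formula and $\|u^{(\alpha)}\rho\|_1\le\|u^{(\alpha)}\|\|\rho\|$ give $\|\rho^{(\alpha+1)}\|_1\lesssim1$. Hence

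$$|\rho^*(\xi)|\lesssim|\xi|^{-\alpha-1}.\tag{6.6}$$

**Upper bounds.** Let $\mu>1$, and write $(\bar u,\bar v)=(\widehat u-u,\widehat v-v)$. Laplace's method gives

$$\log\int e^{tx}\rho_0(x)^\mu dx\sim c_*\mu^{1-q'}|t|^{q'}\qquad(|t|\to\infty),$$

where $c_*>0$ does not depend on $\mu$. The same holds with $\mu=1$. Thus $(\bar u,\bar v)$ satisfies (4.3) and (4.4) with $a=0$ and $\Delta=c_*(1-\mu^{1-q'})/2$.

By Proposition 4.2, the event $\{\varepsilon_T>T^{-1/8}\}$ has probability $\lesssim T^{-1/4}$. As $\mathcal S$ is bounded, its contribution to the risks is negligible. On its complement, Theorem 4.3 gives $c>0$ and $\omega\asymp(\log T)^{1/q'}$ such that

$$\|\bar u+\bar v\star\rho\|+\sup_{|\xi|\le\omega}|\bar v^*(\xi)|\lesssim T^{-c}.$$

Split the Fourier integrals at $\omega$, and use $\|\bar v\|_{H^s}\le2R$ and (6.6). We obtain

$$\|\bar v\|^2\lesssim\omega T^{-2c}+\omega^{-2s},\qquad\|\bar v\star\rho\|^2\lesssim\omega T^{-2c}+\omega^{-2(s+\alpha+1)}.$$

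Since $\|\bar u\|\le\|\bar u+\bar v\star\rho\|+\|\bar v\star\rho\|$, both upper bounds follow.

**Lower bounds.** We perturb $\rho_0$ at a high frequency $\omega$, and choose an interaction that oscillates at the same frequency. Its convolution with the perturbation can be hidden in $b$, while its convolution with $\rho_0$ is exponentially small.

Let $w(x)=e^{-Nx^q}$, with $N$ so large that

$$(1+|x|)^{q-1}w+w\star w\lesssim\rho_0^{\max(\mu,\nu)}.$$

For $\omega\ge1$ and $0<\delta\le1/2$, set $\eta=\delta\omega^{-\alpha-1}$ and

$$\rho(x)=Z^{-1}\rho_0(x)\big(1+\eta w(x)\cos\omega x\big),\qquad u_0=-\beta^{-1}\big(\log(1+\eta w\cos\omega\cdot)\big)',$$

where $Z\in[1/2,3/2]$ is the normalizing constant. Then $(b_0+u_0,0,\rho)$ is a stationary model. Define

$$v_1(x)=\delta\omega^{-s}w(x)\sin\omega x,\qquad y=v_1\star(\rho_0w\cos\omega\cdot),\qquad u_1=u_0-\eta y/Z.$$

The chain rule gives, for $j\le\alpha$,

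$$|u_0^{(j)}(x)|\lesssim\delta\omega^{j-\alpha}(1+|x|)^{(j+1)(q-1)}w(x).$$

We also have $\|v_1\|_{H^s}\lesssim\delta$, $\|v_1\|_1\lesssim\delta\omega^{-s}$ and $|y|\lesssim\delta\,w\star w$. By Young's inequality, $\|y\|_{H^\alpha}\lesssim\delta\omega^{\alpha-s}$. Hence, for a small $\delta$ independent of $\omega$, both $(u_0,0)$ and $(u_1,v_1)$ belong to $\mathcal S$, and $\|v_1\|_1\le1/(4\beta)$. We fix such a $\delta$.

Use the identity $2\sin(\omega(x-z))\cos\omega z=\sin\omega x+\sin(\omega x-2\omega z)$. The Riemann–Lebesgue lemma and dominated convergence show that

$$2\delta^{-1}\omega^sy-(w\star(\rho_0w))\sin\omega\cdot\ \longrightarrow\ 0\qquad\text{in }\mathbb L^2\text{ as }\omega\to\infty.$$

Therefore, for large $\omega$,

$$\|v_1\|\asymp\omega^{-s},\qquad\|u_1-u_0\|\asymp\omega^{-s-\alpha-1}.\tag{6.7}$$

The residual of Lemma 6.2 is $g=v_1\star\rho_0/Z$. It satisfies

$$|g(x)|\lesssim\Big|\int w(x-z)\rho_0(z)e^{-i\omega z}dz\Big|.$$

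A real polynomial $P$ of even degree $q$ with leading coefficient $k>0$ satisfies $\operatorname{Re}P(z+it)\ge kz^q/2-C(1+t^q)$ for real $z,t$. Moving the contour to $\mathbb R-it$, with $t>0$, thus gives

$$|g(x)|\lesssim e^{-\omega t+Ct^q}e^{-c|x|^q}.$$

Take $t=c_1\omega^{q'-1}$ with $c_1$ small. Then $\|g\|_1+\|g\|_\infty\lesssim e^{-c_2\omega^{q'}}$. This is $\lesssim T^{-1/2}$ for $\omega=C_2(\log T)^{1/q'}$ with $C_2$ large. Lemma 6.2 and (6.7) give both lower bounds. Taking $\eta=0$ instead gives the lower bound for $\phi$ when $u=0$ is known. □

### 6.8. Proofs of Theorem 4.5 and Corollary 4.6

Write $a=a(r)$. Since $1/a-a=4r^2/(1-r^4)$, the condition $r\le r_*$ is equivalent to $1/a\le a+\tau$.

For $t>0$, set $\varrho_t=|(1-t)/(1+t)|^{1/2}$. Apply (2.1) with $y=0$ and $z^2=(1-t)/(1+t)$. The right-hand side is a multiple of $\gamma_t$, so $|\langle\gamma_t,h_j\rangle|\lesssim\varrho_t^j$. The formula for $h_j'$ then gives, for every $\varrho>\varrho_t$,

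$$|\langle\gamma_t',h_j\rangle|\le C_{t,\varrho}\,\varrho^j/(j+1).\tag{6.8}$$

Note that $\varrho_t<r$ if and only if $a<t<1/a$.

**Proof of (i).** Let $r\le r_*$, and let $(u,v)$ be the difference of the pairs of two models with the same $\rho$. By (4.1) and $\rho\asymp\gamma_\tau$,

$$|v\star\rho|=|u|\lesssim e^{-ax^2/2}\lesssim\gamma_{a+\tau}\lesssim\gamma_a\star\rho,\qquad|v^*(\xi)|\lesssim e^{-a\xi^2/2}.$$

Theorem 3.1 gives $v=0$, and then $u=0$.

If $r>r_*$, choose $t$ with $a<t<t+\tau<1/a$. By (6.8), the pair $\delta(-\gamma_{t+\tau}',\gamma_t')$ belongs to $\mathcal H(r,R)$ for small $\delta$. Like $(0,0)$, it admits the invariant density $\gamma_\tau$.

**Proof of (ii) and of Corollary 4.6.** Let $r<r_*$, let $\rho\asymp\gamma_\tau$ be a density, and let $(u,v)\in\mathcal H(r,2R)$. By (4.1), $\int|u|e^{tx}dx\lesssim e^{t^2/(2a)}$. So Theorem 4.3 applies with $\Delta=(a+\tau-1/a)/2>0$.

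Suppose that $\|(u,v)\|_V\le\varepsilon<1$. With $\omega=c\sqrt{\log(1/\varepsilon)}$, we get

$$\|v\|^2\lesssim\omega\varepsilon^{2c}+\int_{|\xi|>\omega}e^{-a\xi^2}d\xi,\qquad\|u\|\le\|u+v\star\rho\|+\|v\|\lesssim\varepsilon^c+\|v\|.$$

The class is bounded, so there is $\vartheta\in(0,1)$ such that

$$\|u\|+\|v\|\lesssim\|(u,v)\|_V^\vartheta\qquad\text{on }\mathcal H(r,2R).\tag{6.9}$$

By Proposition 4.2 and Jensen's inequality, the risk is $\lesssim\mathbb E\varepsilon_T^{2\vartheta}\lesssim T^{-\vartheta/2}$. This proves the first part of (ii).

Let $r_0=r_*/2$. Let $u,v\in\mathrm{span}(h_0,\dots,h_n)$, with $v$ odd and $\|u\|^2+\|v\|^2=1$. Then $Rr_0^n(u,v)\in\mathcal H(r_0,R)$. Applying (6.9) with $r=r_0$ to this pair gives

$$\|(u,v)\|_V\gtrsim e^{-C_1n}.\tag{6.10}$$

Taking $n=m+2p$ proves Corollary 4.6.

Now let $r\le r_0$. As $\mathcal H(r,R)\subset\mathcal H(r_0,R)$, the constants in (6.10) can be chosen uniformly over the models and independently of $r$. Let $(u,v)\in\mathcal H(r,2R)$ and $\varepsilon=\|(u,v)\|_V$. Apply (6.10) to the projection of $(u,v)$ on the degrees at most $n$, and use (6.3). This yields

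$$\|(u,v)\|_{H^2}\lesssim e^{(C_1+1)n}(\varepsilon+r^n)\qquad\text{for all }n\ge0.$$

For $0<\varepsilon<1$, choose $n=\lceil\log(1/\varepsilon)/\log(1/r)\rceil$. We obtain $\|(u,v)\|_{H^2}\lesssim\varepsilon^\vartheta$, now with

$$\vartheta=1-\frac{C_1+1}{\log(1/r)},$$

which is positive for small $r$. The bound extends to $\varepsilon=0$ by (6.9), and to $\varepsilon\ge1$ by boundedness.

Proposition 4.2 then gives $\varepsilon_T^2\lesssim D_T\varepsilon_T^\vartheta+1/T$. Hence $\varepsilon_T\lesssim D_T^{1/(2-\vartheta)}+T^{-1/2}$, and the risk is $\lesssim\mathbb E\varepsilon_T^{2\vartheta}\lesssim T^{-\vartheta/(2-\vartheta)}$. Since $\vartheta/(2-\vartheta)\ge1-2(1-\vartheta)$, the proof of (ii) is complete.

**Proof of (iii).** Let $r\le r_*$. Then $a+\tau\ge1/a>1$ and $\varrho_{a+\tau}\ge r$. Fix $\varrho\in(\varrho_{a+\tau},1)$, and choose $t\in(a,1/a)$ so close to $a$ that $\varrho_{t+\tau}<\varrho$. Put $y_j=\langle\gamma_{t+\tau}',h_j\rangle$ and, for an integer $J$,

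$$v_1=\delta(r/\varrho)^J\gamma_t',\qquad u_1=-\delta(r/\varrho)^J\sum_{j\le J}y_jh_j.$$

By (6.8), $\sum_{j\le J}r^{-2j}y_j^2\lesssim(\varrho/r)^{2J}$. So, for a small $\delta$ independent of $J$, we have $(u_1,v_1)\in\mathcal H(r,R)$ and $\|v_1\|_1\le1/(4\beta)$.

We apply Lemma 6.2 with $u_0=0$ and $\rho=\gamma_\tau$. The residual is

$$g=\delta(r/\varrho)^J\sum_{j>J}y_jh_j.$$

As $\|h_j\|_1\lesssim\|(1+|x|)h_j\|\lesssim\sqrt{j+1}$, (6.8) gives $\|g\|_1+\|g\|_\infty\lesssim r^J$. Choose $J=\lceil\log T/(2\log(1/r))\rceil$, so that $r^J\le T^{-1/2}$. For large $T$,

$$\|u_1\|^2\asymp\|v_1\|^2\asymp(r/\varrho)^{2J}\asymp T^{-(1-\log\varrho/\log r)}.$$

The exponent decreases to $\theta_+(r)$ as $\varrho\downarrow\varrho_{a+\tau}$. At $r=r_*$, we have $\varrho_{a+\tau}=\varrho_{1/a}=r$, so $\theta_+(r_*)=0$. □
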